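# On the Risk and Universal Consistency of Concave Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the noise of a location-scale noise model (LSNM), $Y=f(X)+g(X)N$, can be recovered from the sample used to fit the model. For additive noise of unit variance, least squares with $d$ features has expected total squared error $d$, whatever the features are. We prove that the concave estimator of Immer et al. (2023), which is linear in the natural parameters of a Gaussian, has the same guarantee up to a factor depending only on the kurtosis of $N$. The bound covers location, scale and residuals. It has no logarithmic factor, needs no condition on the design or on the range of $g$, and extends to misspecified features. Concavity alone does not explain it: in a family of concave parametrizations, only the natural one satisfies the bound. As a consequence, in-sample spline residuals are universally consistent under second moments, and comparing their dependence on the input recovers the direction of an identifiable LSNM without sample splitting.

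## 1 Introduction

Many methods for telling cause from effect rest on one asymmetry. The effect is a function of the cause and of independent noise, and under suitable restrictions on that function no such description exists in reverse. For additive noise models (ANMs), $Y=f(X)+N$, this suggests regressing in both directions and checking which residual is independent of its input (Hoyer et al., 2009). The procedure is consistent if the residuals approach their population counterparts in mean square (Mooij et al., 2016). For least squares this is easy to verify. With $d$ correctly specified features, the error in the residuals is the projection of the noise onto a $d$-dimensional subspace.

LSNMs, $Y=f(X)+g(X)N$, are also identifiable outside exceptional cases (Immer et al., 2023; Strobl and Lasko, 2023). Their residuals are harder to control, because they involve division by an estimated scale. A fit can interpolate a few observations, shrink their scale to zero, and gain an unbounded amount of likelihood.

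For example, take $T$ observations of pure Gaussian noise, one at $x=1$, one at $x=2$, and the rest at $x=0$. If the mean and the log-variance are modelled as affine functions, maximizing the likelihood sends the regression line through the first two points. The other $T-2$ observations have no influence on it.

Immer et al. (2023) instead model $f/g^2$ and $1/g^2$ linearly, which makes the log-likelihood concave. They prove weak consistency for fixed, correct features and Gaussian noise, and note that $L_2$-consistency is hard to obtain for arbitrary features. Empirically, their estimator resists overfitting, which they tentatively attribute to concavity, and it works better without sample splitting. This raises three questions. Does the estimator have a *least-squares guarantee*, valid for all features and designs? Is *concavity* the reason? Can the *same sample* be used for fitting and for measuring dependence?

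**Contributions.** In Sec. 2, we answer the first question with an oracle inequality whose estimation term is of the order of the number of features. In the example above, it bounds the total risk by a constant independent of $T$.

In Sec. 3, we show that the inequality fails for the mean and log-variance parametrization, and for every other concave member of a family of power parametrizations.

In Sec. 4, we deduce that in-sample spline residuals are consistent for every distribution with finite variances and positive conditional variances. This covers the anti-causal direction and justifies inference on the full sample. The proofs are in the Appendix.

## 2 Noise Recovery in LSNMs

Fix arbitrary design points $x_1,\dots,x_T$ and let
$$Y_i=f_i+g_iN_i,\qquad g_i>0,\tag{1}$$
where the $N_i$ are independent with mean zero and variance one. In an LSNM they are identically distributed. We allow different laws in order to cover the anti-causal direction.

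**Definition 1 (Concave estimator; Immer et al., 2023).** Let $\psi(x)\in\mathbb R^D$ and $\phi(x)\in[0,\infty)^D$ be feature maps with $\phi(x_i)\ne0$ for all $i$. For $w=(w_1,w_2)\in\mathbb R^D\times[0,\infty)^D$, put
$$\frac{f_w(x)}{g_w(x)^2}=\psi(x)^\top w_1,\qquad \frac1{g_w(x)^2}=2\phi(x)^\top w_2,\qquad N_i(w)=\frac{Y_i-f_w(x_i)}{g_w(x_i)}.$$
Let $\mathcal W$ be the set of such $w$ with $\phi(x_i)^\top w_2>0$ for all $i$. For $\delta>0$, the estimator is
$$\hat w=\arg\min_{w\in\mathcal W}\ \sum_{i=1}^T\big[N_i(w)^2+\log g_w(x_i)^2\big]+\delta\|w\|^2.\tag{2}$$

The ridge term guarantees existence and may be arbitrarily small; Immer et al. use $\delta=10^{-6}$. We write $\hat f_i,\hat g_i,\hat N_i$ for the fitted locations, scales and residuals. With $\Psi,\Phi$ the two $T\times D$ design matrices, let
$$d=\operatorname{rank}\Psi+\operatorname{rank}\Phi\le 2D.$$

Let $w^\circ\in\mathcal W$ be any reference parameter, with locations $f_i^\circ$ and scales $g_i^\circ$. Its approximation error is
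$$\mathcal A=\mathbb E\sum_i\big(N_i(w^\circ)-N_i\big)^2=\sum_i\frac{(f_i-f_i^\circ)^2+(g_i-g_i^\circ)^2}{(g_i^\circ)^2},$$
and we measure the fit by
$$\mathcal L=\sum_i\left[\Big(\frac{\hat f_i-f_i^\circ}{g_i^\circ}\Big)^2+\Big(\frac{\hat g_i}{g_i^\circ}-1\Big)^2+(\hat N_i-N_i)^2\right].$$
For correctly specified features, we take $w^\circ$ to be the true parameter, so that $\mathcal A=0$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds under (1), for all designs, all feature maps, all $\delta>0$ and all $w^\circ\in\mathcal W$.*

*(i) If the $N_i$ are identically distributed with $\kappa=\mathbb EN_i^4<\infty$, then*
$$\mathbb E\mathcal L\le C\big(\kappa^2d+\mathcal A+\delta\|w^\circ\|^2\big).$$

*(ii) In general, with $W_i=1+N_i^2$ and any $K\ge1$,*
$$\mathbb E\mathcal L\le C\Big(K^2d+\sum_i\mathbb E\big[W_i\mathbf 1\{W_i>K\}\big]+\mathcal A+\delta\|w^\circ\|^2\Big).$$

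There is no assumption on the Fisher information, the leverages, or $\max_ig_i/\min_ig_i$. The noise may be skewed or discrete. With correct features, $f$ is estimated as well, up to a constant, as by weighted least squares with the true weights and $d$ regressors.

The theorem also applies when the unpenalized likelihood is unbounded. On the event that an unpenalized maximizer exists, $\hat w$ converges to the one of least norm as $\delta\downarrow0$. By Fatou's lemma, its expected loss on that event obeys the same bounds with $\delta=0$.

When $\psi=\phi$, the order $d$ is optimal at every design. For Gaussian noise and known $w_2$,
$$Y_i/g_i=g_i\psi(x_i)^\top w_1+N_i$$
is an ordinary linear model. Estimating its noise is equivalent to estimating its mean vector, for which the minimax risk is $\operatorname{rank}\Psi=d/2$.

The fourth moment in (i) is also needed. For constant features, $f=0$ and $g=1$, the unpenalized $\hat g^2$ is the sample variance. Bounded risk would make $T^{-1/2}\sum_i(N_i^2-1)$ tight, which forces $\kappa<\infty$ by the converse of the central limit theorem. For finite $\kappa$, this example has asymptotic risk at least $(\kappa-1)/4$. We do not know whether $\kappa^2$ can be replaced by $\kappa$.

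To see why the theorem holds, standardize each observation so that the truth is $f_i=0$, $g_i=1$, and ignore the ridge term. The derivative of (2) in the direction of the truth gives
$$\sum_i\big(\hat f_i^2+\hat g_i^2+\hat N_i^2-1-N_i^2\big)\le0.$$
Each summand is at least $-(1+N_i^2)$, even if the likelihood of that observation diverges. Its expectation would dominate the $i$-th term of the risk if the fit at $x_i$ did not depend on $Y_i$. We bound the effect of this dependence by a sensitivity of observation $i$, and show by a rank argument that the sensitivities sum to $O(d)$.

## 3 Parametrization of LSNMs

We first return to the example of the introduction, which uses the parametrization of Harvey (1976).

**Proposition 1.** *Let $T\ge4$, $x_1=1$, $x_2=2$, $x_3=\dots=x_T=0$, and let the $Y_i$ be iid standard Gaussian. Model $f$ and $\log g^2$ as affine functions, and let $\tilde f_\delta$ be the mean at a global minimizer of the objective in (2). Almost surely, $\tilde f_\delta(0)\to2Y_1-Y_2$ as $\delta\downarrow0$. Hence*
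$$\liminf_{\delta\downarrow0}\ \mathbb E\sum_i\tilde f_\delta(x_i)^2\ge5(T-2).$$

With the same features $\psi(x)=\phi(x)=(1,x)$, Theorem 1 bounds the risk of the concave estimator uniformly in $T$ and $\delta\le1$. Proposition 1 concerns global optima; an iterative method may stop at a better local one.

To isolate the role of concavity, consider for $a>0$ the *power parametrization*
$$f(x)/g(x)^a=\psi(x)^\top w_1,\qquad 1/g(x)^a=\phi(x)^\top w_2.$$
Up to rescaling $\phi$, the case $a=2$ is Definition 1. The case $a=1$ is the classical concave parametrization of Olsen (1978).

**Proposition 2.** *The Gaussian log-likelihood is jointly concave in $(f/g^a,1/g^a)$ if and only if $1\le a\le2$. For every $a>0$ and $2\le D\le T/2$, there is a correctly specified Gaussian model with $D$ features in which the maximum likelihood estimator exists almost surely and*
$$\mathbb E\sum_i(\hat g_i/g_i-1)^2\ge\tfrac14(D/2)^{2/a}-1.$$

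For $a<2$, this risk is not $O(D)$, and it is of order at least $T$ already with $D\approx T^{a/2}=o(T)$ features. The natural parametrization is therefore the only member of the family that is concave and satisfies Theorem 1.

## 4 Cause-Effect Inference

Now let $(X_i,Y_i)$ be iid copies of a real pair $(X,Y)$. Define the population residuals
$$N_Y=\frac{Y-\mathbb E[Y\mid X]}{\sqrt{\operatorname{Var}(Y\mid X)}},\qquad N_X=\frac{X-\mathbb E[X\mid Y]}{\sqrt{\operatorname{Var}(X\mid Y)}}.$$
When the conditional variances are finite and positive, an LSNM from $X$ to $Y$ exists exactly when $N_Y$ is independent of $X$. Indeed, $N_Y$ is the standardized noise of any such model.

### 4.1 Universal Consistency of Residuals

**Assumption 1.** The features $\psi=\phi=(B_1,\dots,B_D)$ may depend on $X_1,\dots,X_T$. They are nonnegative and sum to one at each $X_i$. There are points $c_1,\dots,c_D$, which may also depend on the $X_i$, such that
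$$\frac1T\sum_i\gamma_i\xrightarrow{p}0,\qquad\text{where }\ \gamma_i=\sum_kB_k(X_i)\min\{1,|X_i-c_k|\}.$$
Further, $D=o(T)$ and $\delta\in(0,1]$ are deterministic.

Consider B-splines of fixed degree with equally spaced knots over the sample range. If $\mathbb EX^2<\infty$, that range has length $o_p(\sqrt T)$. Assumption 1 then holds for any number of knots between $\sqrt T$ and $o(T)$, including the $\sqrt T$ rule in the estimator benchmark of Immer et al.

**Theorem 2.** *Let $\mathbb EY^2<\infty$ and $\operatorname{Var}(Y\mid X)>0$ almost surely. Under Assumption 1, the in-sample residuals of the concave estimator satisfy*
$$\frac1T\,\mathbb E\sum_i(\hat N_{Y,i}-N_{Y,i})^2\longrightarrow0.$$

The distribution need not be an LSNM or have a density. The conditional mean and variance need only be measurable, and the variance may come arbitrarily close to zero.

### 4.2 Inference without Sample Splitting

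Let $\hat H_{X\to Y}$ be the empirical Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) of the pairs $(X_i,\hat N_{Y,i})$, using Gaussian kernels of fixed bandwidth. Define $\hat H_{Y\to X}$ symmetrically.

**Corollary 1.** *Let $X,Y$ have finite variances and almost surely positive conditional variances, and let Assumption 1 hold in both directions. Then*
$$\hat H_{X\to Y}\xrightarrow{p}\operatorname{HSIC}(X,N_Y),\qquad \hat H_{Y\to X}\xrightarrow{p}\operatorname{HSIC}(Y,N_X).$$
*If an LSNM exists in exactly one direction, the smaller statistic indicates that direction with probability tending to one.*

This is the independence-based variant of the LOCI method of Immer et al., with two simplifications. We compare fixed-bandwidth statistics instead of $p$-values, and we omit the preliminary standardization of the data. We make no claim about the calibration of $p$-values.

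## 5 Related Work

Kpotufe et al. (2014) and Mooij et al. (2016) establish consistency of residual-based inference for ANMs. The step from Theorem 2 to Corollary 1 is the continuity argument of the latter. For LSNMs, Schultheiss and Bühlmann (2023) and Sun and Schulte (2023) show that Gaussian likelihood scores can fail under misspecification, and the latter develop independence testing with affine flows. Klippert et al. (2026) obtain residuals from pretrained quantile regression. Wornbard et al. (2026) treat the complementary problem of calibrated inference for residual HSIC. Our contribution here is to prove residual consistency in both directions for a concrete estimator, universally in the sense of Stone (1977).

Natural parameters were used for heteroscedastic regression by Le et al. (2005). Finite-sample bounds for joint location and scale estimation include those of Gendre (2008), who assumes Gaussian noise and a bounded variance ratio, and Dalalyan et al. (2013), who use $a=1$ under restricted eigenvalue conditions. General bounds for likelihood estimators require exponential moments and local regularity (Spokoiny, 2012) or a sub-Gaussian calibrated design (Ostrovskii and Bach, 2021).

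Closest in generality are Baraud and Chen (2020). For $\rho$-estimators in one-parameter exponential families, they obtain total squared Hellinger risk of order $d[1+\log_+(T/d)]$ plus an approximation term, for arbitrary designs. A Hellinger bound would not yield Theorem 1. That loss is bounded, whereas ours is not, and its approximation term is of order $T$ when the noise is non-Gaussian.

Our proof uses several known ideas. Lemma 1(b) is the monotonicity inequality for self-concordant functions (Nesterov and Nemirovskii, 1994); Zhao and Feng (2026) exploit self-concordance of the Gaussian loss algorithmically. Replacing one observation is the stability method of Bousquet and Elisseeff (2002), and summing local norms to obtain a dimension factor appears in Koren and Levy (2015). Lemma 2 is related to trace–rank inequalities (Alon, 2009) and to sensitivity bounds for the Huber loss (Musco et al., 2022). Crisp and Burridge (1994) discuss unbounded heteroscedastic likelihoods, and Proposition 2 uses incidental parameters as in Neyman and Scott (1948).

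## 6 Conclusion

Gaussian likelihood in natural parameters recovers the location, scale and noise of an LSNM with risk proportional to the number of features, for every design and every noise law with four moments. Other concave parametrizations need not share this property. With spline features, second moments suffice for consistent cause-effect inference on the full sample. We have not optimized constants, and the best dependence on the kurtosis remains open. Our results do not cover features learned from the responses, as in neural networks.

## Appendix: Theoretical Results

Throughout, $C$ denotes a universal constant that may change from line to line.

### A.1 Local Geometry

For $\theta=(\nu,\tau)\in\Theta=\mathbb R\times(0,\infty)$, put
$$\mu=\nu/\tau,\qquad\sigma=\tau^{-1/2},\qquad z=z(\theta,y)=(y-\mu)/\sigma,\qquad \ell(\theta;y)=z^2-\log\tau.$$
Let $A_iw=(\psi(x_i)^\top w_1,\,2\phi(x_i)^\top w_2)$. The linear map $w\mapsto(A_1w,\dots,A_Tw)$ has rank $d$, and the objective in (2) is $\sum_i\ell(A_iw;Y_i)+\delta\|w\|^2$.

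This objective is strongly convex, and it diverges as $\|w\|\to\infty$ or as some precision $\tau$ tends to zero. Hence $\hat w$ exists, is unique, and depends continuously on the data. It satisfies
$$\sum_i\big\langle\nabla\ell(A_i\hat w;Y_i),A_i(w-\hat w)\big\rangle+2\delta\langle\hat w,w-\hat w\rangle\ge0\qquad\text{for all }w\in\mathcal W.\tag{3}$$

Define a Euclidean norm on $\mathbb R^2$ and an increasing function on $[0,\infty)$ by
$$|v|_\theta^2=\sigma^2(v_1-\mu v_2)^2+\sigma^4v_2^2,\qquad\omega(r)=\frac{r^2}{1+r}.$$

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ and $r=|\theta'-\theta|_\theta$.*

*(a) $|\langle\nabla\ell(\theta;y),v\rangle|\le(1+z^2)\,|v|_\theta$ for all $v$ and $y$.*

*(b) The quantity $J(\theta,\theta')=\langle\nabla\ell(\theta';y)-\nabla\ell(\theta;y),\theta'-\theta\rangle$ is symmetric, does not depend on $y$, and is at least $\omega(r)$.*

*(c) If $r\le\frac12$, then $|\mu'-\mu|\le2r\sigma$, $\ |\sigma'-\sigma|\le r\sigma$, and $\frac12\le\sigma'^2/\sigma^2\le2$.*

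*Proof.* We have $\nabla\ell(\theta;y)=(2(\mu-y),\,y^2-\mu^2-\sigma^2)$, so
$$\langle\nabla\ell(\theta;y),v\rangle=-2z\,\sigma(v_1-\mu v_2)+(z^2-1)\,\sigma^2v_2.\tag{4}$$
Since $4z^2+(z^2-1)^2=(1+z^2)^2$, Cauchy–Schwarz gives (a).

With $\rho=\tau'/\tau=\sigma^2/\sigma'^2$, substitution gives
$$r^2=\rho^2\frac{(\mu'-\mu)^2}{\sigma^2}+(\rho-1)^2,\qquad J=(1+\rho)\frac{(\mu'-\mu)^2}{\sigma^2}+\frac{(\rho-1)^2}{\rho}.$$
Thus $J\ge r^2/\rho$ and $\rho\le1+r$, which proves (b).

If $r\le\frac12$, then $\rho\in[\frac12,\frac32]$. Part (c) follows from $|\mu'-\mu|\le\sigma r/\rho$ and $|\rho^{-1/2}-1|=|\rho-1|/(\rho+\sqrt\rho)\le r$. ∎

### A.2 Sensitivities

For $w\in\mathcal W$, write $\|v\|_{j,w}=|A_jv|_{A_jw}$. For $M\ge1$, define the *sensitivity*
$$s_i(w;M)=\sup\Big\{\min\{1,\|v\|_{i,w}\}\ :\ v\in\mathbb R^{2D},\ \sum_{j=1}^T\omega(\|v\|_{j,w})\le M\|v\|_{i,w}\Big\}.$$
It is nondecreasing in $M$. It is semialgebraic in $(w,M)$, hence measurable.

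**Lemma 2.** *For all $w\in\mathcal W$ and $M\ge1$, we have $\sum_is_i(w;M)\le20Md$.*

*Proof.* For each $i$, take any $v^{(i)}$ admissible in the definition of $s_i$. Since $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\in[0,1]$, shrinking a vector preserves admissibility. We may therefore assume $t_i:=\|v^{(i)}\|_{i,w}\le1$. It suffices to bound $t=\sum_it_i$.

For each $j$, choose a linear function $e_j(v)$ of $A_jv$ with $|e_j(v)|\le\|v\|_{j,w}$ for all $v$ and $e_j(v^{(j)})=t_j$. The matrix $G_{ij}=e_j(v^{(i)})$ satisfies
$$\operatorname{rank}G\le d,\qquad G_{ii}=t_i,\qquad\sum_j\omega(|G_{ij}|)\le Mt_i.$$
Write $G=S+L$, where $S$ contains the entries of modulus at most one and $L$ the others. Since $\omega(r)\ge\frac12\min\{r^2,r\}$,
$$\|S\|_F^2\le2Mt,\qquad\sum_j|L_{ij}|\le2Mt_i\le2M.$$
The absolute entries of $L$ sum to at most $2Mt$, so at most $t/2$ of its columns have absolute sum above $4M$. Delete these indices from both rows and columns, obtaining $G'=S'+L'$.

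Each diagonal entry of $G$ is at most one, so $\operatorname{tr}G'\ge t/2$. The row and column sum bounds give $\|L'\|_{\rm op}\le\sqrt{2M\cdot4M}\le3M$. Let $P$ be the orthogonal projector onto the column space of $G'$, which has dimension at most $d$. Then
$$\frac t2\le\operatorname{tr}(PS')+\operatorname{tr}(PL')\le\sqrt{2Mtd}+3Md\le\frac t4+5Md.$$
Hence $t\le20Md$. ∎

**Lemma 3.** *Let $w,w'$ be the fits to two samples that differ only in their $i$-th responses $y,y'$. Put $\theta=A_iw$, $\theta'=A_iw'$, $r=|\theta'-\theta|_\theta$ and $r'=|\theta'-\theta|_{\theta'}$.*

*(a) $\min\{1,r\}\le s_i\big(w;\,2+z(\theta,y)^2+z(\theta,y')^2\big)$.*

*(b) At least one of the following holds:*
$$\min\{1,r\}\le s_i\big(w;3+2z(\theta,y)^2\big),\qquad\min\{1,r'\}\le s_i\big(w';3+2z(\theta',y')^2\big).$$

*Proof.* Let $J_j=J(A_jw,A_jw')$. Apply (3) to each fit with the other as competitor, add, and drop the nonnegative ridge contribution. This gives
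$$\sum_{j\ne i}J_j\le\big\langle\nabla\ell(\theta;y)-\nabla\ell(\theta';y'),\theta'-\theta\big\rangle.\tag{5}$$
Adding $J_i$ to both sides and using Lemma 1(a),
$$\sum_jJ_j\le\big\langle\nabla\ell(\theta;y)-\nabla\ell(\theta;y'),\theta'-\theta\big\rangle\le\big(2+z(\theta,y)^2+z(\theta,y')^2\big)r.$$
By Lemma 1(b), $v=w'-w$ is admissible for the sensitivity in (a). This proves (a).

The right side of (5) is also at most $(1+z(\theta,y)^2)r+(1+z(\theta',y')^2)r'$. If the first term is the larger one, then Lemma 1(b) and $\omega(r)\le r$ give
$$\sum_j\omega(\|v\|_{j,w})\le\big(3+2z(\theta,y)^2\big)r,$$
which yields the first alternative in (b). The other case is symmetric. ∎

### A.3 Proof of Theorem 1

**Standardization.** Replace $Y_i$ by
$$U_i=N_i(w^\circ)=\alpha_i+\beta_iN_i,\qquad\alpha_i=\frac{f_i-f_i^\circ}{g_i^\circ},\qquad\beta_i=\frac{g_i}{g_i^\circ},$$
and compose $A_i$ with the linear bijection $(\nu,\tau)\mapsto\big(g_i^\circ(\nu-f_i^\circ\tau),(g_i^\circ)^2\tau\big)$. This maps $(\mu,\sigma)$ to $((\mu-f_i^\circ)/g_i^\circ,\ \sigma/g_i^\circ)$. It changes the objective by a constant, and leaves $\hat w$, $\hat N_i$ and $d$ unchanged. Lemmas 2 and 3 used only the linearity of the $A_i$, so they still apply.

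We may thus assume $A_iw^\circ=\theta^\circ=(0,1)$ for all $i$. Put
$$\Delta_i=\mathbb E(U_i-N_i)^2=\alpha_i^2+(\beta_i-1)^2,$$
so that $\mathcal A=\sum_i\Delta_i$ and $\mathbb EU_i^2\le2+2\Delta_i$.

**Basic inequalities.** Define
$$\Lambda(\theta;u)=\mu^2+(\sigma-1)^2+(z-u)^2,\qquad Q(\theta;u)=\mu^2+\sigma^2+z^2-1-u^2,$$
where $z=z(\theta,u)$, and let $\Xi=\Lambda-2Q$. Write $\Lambda_i,Q_i,\Xi_i$ for their values at $(A_i\hat w;U_i)$.

By (4), $Q(\theta;u)=\langle\nabla\ell(\theta;u),\theta-\theta^\circ\rangle$. Hence (3) gives
$$\sum_iQ_i\le2\delta\langle\hat w,w^\circ-\hat w\rangle\le\tfrac12\delta\|w^\circ\|^2.\tag{6}$$
Since also $Q_i\ge-(1+U_i^2)$, every $Q_i$ is integrable. From $\Lambda\le2(\mu^2+\sigma^2+z^2)+2(1+u^2)$, we get
$$\Xi(\theta;u)\le4(1+u^2)\qquad\text{for all }\theta,u.\tag{7}$$

For a deterministic $\theta$, we have the stronger bound
$$\mathbb E\,\Xi(\theta;U_i)\le4\Delta_i.\tag{8}$$
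To verify it, drop the index and put $m=(\alpha-\mu)/\sigma$. Then
$$\mathbb EQ=\mu^2+m^2+(\sigma-\beta/\sigma)^2-\Delta\ge m^2-\Delta.$$
Moreover, $\Lambda-Q=2(1-\sigma)+2u(u-z)$ and $\sigma+\beta^2/\sigma\ge2\beta$, so
$$\mathbb E(\Lambda-Q)=2\big(1+\alpha^2+\beta^2-\sigma-\beta^2/\sigma-\alpha m\big)\le2\Delta-2\alpha m.$$
Subtracting gives $\mathbb E\Xi\le3\Delta-2\alpha m-m^2\le3\Delta+\alpha^2\le4\Delta$.

**One observation at a time.** Fix $K\ge1$ and let $P_i$ be the law of $W_i=1+N_i^2$. Define
$$\varepsilon_i=\mathbb E\big[W_i\mathbf 1\{W_i>K\}\big],\qquad h_i(w)=K\,s_i(w;120K)+\int t\,s_i(w;120t)\,P_i(dt).$$
Let $\mathbb E_i$ and $\mathbb P_i$ denote expectation and probability over $N_i$, with the other observations fixed.

**Lemma 4.** *With $R_i=\Delta_i+\mathbb E_ih_i(\hat w)+\mathbf 1\{\varepsilon_i>\frac14\}$, we have*
$$\mathbb E_i\Lambda_i\le14\,\mathbb E_iQ_i+CR_i.$$

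*Proof.* By (7), $\mathbb E_i\Xi_i\le12+8\Delta_i$. If $\mathbb E_iQ_i\ge1$, the claim follows at once. Otherwise it suffices to prove
$$\mathbb E_i\Xi_i\le CR_i,\tag{9}$$
because then $\mathbb E_i\Lambda_i\le7\,\mathbb E_i\Lambda_i\le14\,\mathbb E_iQ_i+7CR_i$. If $R_i>\frac18$, then (9) follows from the bound $12+8\Delta_i$.

It remains to treat the case $\mathbb E_iQ_i<1$ and $R_i\le\frac18$. Write $\theta=A_i\hat w$, with location $\mu$, scale $\sigma$ and residual $z=z(\theta,U_i)$, all viewed as functions of $N_i$. In this case,
$$\mathbb E_i(\mu^2+\sigma^2+z^2)\le5,\quad\mathbb E_ih_i(\hat w)\le\tfrac18,\quad\varepsilon_i\le\tfrac14,\quad\beta_i\ge\tfrac12,\quad1+U_i^2\le4W_i.$$

*Step 1: a reference fit.* By Markov's inequality and a union bound, there is a value of $N_i$ whose fit $w_0$, with $\theta_0=A_iw_0$ and residual $z_0$, satisfies
$$\mu_0^2+\sigma_0^2+z_0^2\le20,\qquad h_i(w_0)\le4\,\mathbb E_ih_i(\hat w)\le\tfrac12.$$
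Fix this value, so that $w_0$ is deterministic under $\mathbb E_i$. Since $3+2z_0^2\le120K$, we have $s_i(w_0;3+2z_0^2)\le\frac12$.

*Step 2: its scale is bounded below.* Let
$$\mathcal G=\{z^2\le20K,\ h_i(\hat w)\le K/2\}.$$
On $\mathcal G$ we also have $s_i(\hat w;3+2z^2)\le\frac12$. By Lemma 3(b), either $|\theta-\theta_0|_{\theta_0}\le\frac12$ or $|\theta-\theta_0|_\theta\le\frac12$. In both cases, Lemma 1(c) gives $\sigma\le\sqrt2\sigma_0$ and $|\mu-\mu_0|\le\sqrt2\sigma_0$. Since $U_i=\mu+\sigma z$,
$$(U_i-\mu_0)^2\le4\sigma_0^2(1+z^2)\qquad\text{on }\mathcal G.$$

Put $b^2=\mathbb E_i(U_i-\mu_0)^2=(\alpha_i-\mu_0)^2+\beta_i^2\ge\frac14$. By Cauchy–Schwarz, $(U_i-\mu_0)^2\le b^2W_i$ everywhere. Markov's inequality gives
$$\mathbb E_i[W_i\mathbf 1_{\mathcal G^c}]\le\varepsilon_i+K\,\mathbb P_i(z^2>20K)+K\,\mathbb P_i\big(h_i(\hat w)>K/2\big)\le\tfrac34.$$
Splitting the expectation that defines $b^2$ over $\mathcal G$ and its complement yields $b^2\le24\sigma_0^2+\frac34b^2$. Thus $b^2\le96\sigma_0^2$, and consequently
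$$\sigma_0\ge\tfrac1{20},\qquad z(\theta_0,U_i)^2\le96W_i.$$

*Step 3: comparison with the reference fit.* Let $r=|\theta-\theta_0|_{\theta_0}$. Since $2+z_0^2+z(\theta_0,U_i)^2\le120W_i$, Lemma 3(a) gives
$$\min\{1,r\}\le s_i(w_0;120W_i).\tag{10}$$
We claim that
$$\Xi(\theta;U_i)\le\Xi(\theta_0;U_i)+CW_i\min\{1,r\}.\tag{11}$$

The function $\Xi$ is a quadratic polynomial in $u$ whose coefficients are smooth in $(\mu,\sigma)$ for $\sigma>0$. By Steps 1 and 2, $(\mu_0,\sigma_0)\in[-5,5]\times[\frac1{20},5]$.

If $r\le\frac12$, Lemma 1(c) places $(\mu,\sigma)$ in $[-10,10]\times[\frac1{40},8]$, within distance $Cr$ of $(\mu_0,\sigma_0)$. The coefficients are Lipschitz on this rectangle, so (11) holds. If $r>\frac12$, then (11) follows from (7) and $|\Xi(\theta_0;U_i)|\le CW_i$.

Take expectations in (11), and use (8) and (10):
$$\mathbb E_i\Xi_i\le4\Delta_i+C\,h_i(w_0)\le4\Delta_i+4C\,\mathbb E_ih_i(\hat w).$$
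This proves (9). ∎

**Summation.** We have $(\hat N_i-N_i)^2\le2(\hat N_i-U_i)^2+2(U_i-N_i)^2$, so $\mathbb E\mathcal L\le2\,\mathbb E\sum_i\Lambda_i+2\mathcal A$. Integrate Lemma 4 over the other observations, sum over $i$, and use (6):
$$\mathbb E\mathcal L\le C\Big(\delta\|w^\circ\|^2+\mathcal A+\mathbb E\sum_ih_i(\hat w)+\sum_i\mathbf 1\{\varepsilon_i>\tfrac14\}\Big).\tag{12}$$

For (i), note that $\mathbb EW_i^2=3+\kappa\le4\kappa$. Choosing $K=16\kappa$ gives $\varepsilon_i\le\frac14$. All the $P_i$ coincide, so Lemma 2 can be applied under the integral. For every $w$, this gives
$$\sum_ih_i(w)\le2400\,d\,(K^2+\mathbb EW_1^2)\le C\kappa^2d.$$

For (ii), split the integral defining $h_i$ at $K$. Since $\mathbb EW_i=2$ and $s_i\le1$,
$$h_i(w)\le(K+2)\,s_i(w;120K)+\varepsilon_i.$$
Lemma 2 gives $\sum_ih_i(w)\le CK^2d+\sum_i\varepsilon_i$, and also $\mathbf 1\{\varepsilon_i>\frac14\}\le4\varepsilon_i$. Substituting into (12) proves both parts. ∎

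### A.4 Proofs for Section 3

**Proof of Proposition 1.** Write $\lambda_x=\log g(x)^2$, and let $F$ be the unpenalized objective. It is bounded below by a linear function of the parameters, so penalized minimizers exist. Interpolating $Y_1,Y_2$ and sending the slope of $\lambda$ to $-\infty$ shows that $\inf F=-\infty$. Hence $F\to-\infty$ along the penalized minimizers as $\delta\downarrow0$.

Put $e_j=Y_j-f(j)$ for $j=1,2$, and $S=\min_c\sum_{i\ge3}(Y_i-c)^2$, which is almost surely positive. Since $\lambda_0+\lambda_2=2\lambda_1$,
$$F\ge\big[(T-3)\lambda_0+Se^{-\lambda_0}\big]+\big[3\lambda_1+e_1^2e^{-\lambda_1}\big],$$
$$F\ge\big[(T-\tfrac32)\lambda_0+Se^{-\lambda_0}\big]+\big[\tfrac32\lambda_2+e_2^2e^{-\lambda_2}\big].$$
For $c,s>0$, we have $\inf_\lambda(c\lambda+se^{-\lambda})=c+c\log(s/c)$. The first bracket in each line is therefore bounded below, and $F\to-\infty$ forces $e_1,e_2\to0$. It follows that
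$$\tilde f_\delta(0)=2\tilde f_\delta(1)-\tilde f_\delta(2)\to2Y_1-Y_2.$$
The limit has second moment $5$, and Fatou's lemma completes the proof. ∎

**Proof of Proposition 2.** In this proof, let $\nu=f/g^a$, $\tau=g^{-a}$ and $\gamma=2-2/a$. For fixed $y$, use the linear coordinates $(u,\tau)$ with $u=\tau y-\nu$. The loss is $u^2\tau^{-\gamma}-(2/a)\log\tau$. Its second derivative in $u$ is positive, and its Hessian determinant is
$$2\gamma(1-\gamma)u^2\tau^{-2\gamma-2}+(4/a)\tau^{-\gamma-2}.$$
This is nonnegative everywhere exactly when $0\le\gamma\le1$, that is, when $1\le a\le2$.

For the lower bound, let $\psi(x_i)$ be the $i$-th unit vector for $i\le D$, and zero otherwise. Let
$$\phi(x_1)=(1,0),\qquad\phi(x_i)=(0,1)\ \ (2\le i\le D),\qquad\phi(x_i)=(\tfrac12,\tfrac12)\ \ (i>D),$$
padded with zeros. Let the $Y_i$ be iid standard Gaussian, which corresponds to $w_1=0$ and $w_2=(1,1)$.

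For any $w_2=(p,q)$, the optimal $w_1$ interpolates the first $D$ observations. With $m=(p+q)/2$ and $S=\sum_{i>D}Y_i^2$, the remaining objective is
$$m^{2/a}S-\tfrac2a\big[\log p+(D-1)\log q+(T-D)\log m\big].$$
For fixed $m$, it is minimized at $p=2m/D$. Minimizing over $m$ then gives $m^{2/a}=T/S$. Hence
$$\hat g_1^2=p^{-2/a}=(D/2)^{2/a}\,S/T.$$
The claim follows from $\mathbb ES=T-D\ge T/2$ and $(\hat g_1-1)^2\ge\hat g_1^2/2-1$. ∎

### A.5 Proofs for Section 4

**Proof of Theorem 2.** Let $f,g$ be the conditional mean and standard deviation, write $N=N_Y$, and fix $\epsilon>0$. We first find bounded Lipschitz functions $p,q$ with $\inf p>0$ and
$$\mathbb E\big(p(X)Y-q(X)-N\big)^2\le\epsilon.\tag{13}$$

Let $E_m=\{x:(1+|f(x)|)/g(x)\le m\}$. For the bounded functions $p=\mathbf 1_{E_m}/g$ and $q=\mathbf 1_{E_m}f/g$, the left side of (13) equals $\mathbb P(X\notin E_m)$, which tends to zero as $m\to\infty$. Bounded Lipschitz functions are dense in $L_2$ of the finite measure $(1+\mathbb E[Y^2\mid X=x])P_X(dx)$. Approximate $p$ and $q$ in this space, then replace the first approximant by its positive part plus a small constant. This gives (13).

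The map $\vartheta=(pq,p^2)$ is bounded and Lipschitz, with values in a compact rectangle contained in $\Theta$. Choose
$$w^\circ_{1,k}=p(c_k)q(c_k),\qquad w^\circ_{2,k}=p(c_k)^2/2.$$
Then $A_iw^\circ=\sum_kB_k(X_i)\vartheta(c_k)$ lies in the same rectangle, so $w^\circ\in\mathcal W$. On that rectangle, $\theta\mapsto(1/\sigma,\mu/\sigma)$ is Lipschitz, and it maps $\vartheta(x)$ to $(p(x),q(x))$. For a constant $C_\epsilon$ independent of $T$, we therefore have
$$\|w^\circ\|^2\le C_\epsilon D,\qquad\big|N_i(w^\circ)-p(X_i)Y_i+q(X_i)\big|\le C_\epsilon(1+|Y_i|)\gamma_i.$$

Since $0\le\gamma_i\le1$, for every $t>0$,
$$\frac1T\,\mathbb E\sum_i(1+|Y_i|)^2\gamma_i^2\le\frac tT\,\mathbb E\sum_i\gamma_i+\mathbb E\big[(1+|Y|)^2\mathbf 1\{(1+|Y|)^2>t\}\big].$$
The first term vanishes as $T\to\infty$ by Assumption 1 and bounded convergence. The second vanishes as $t\to\infty$. Together with (13), this gives $\limsup_T\mathbb E\mathcal A/T\le2\epsilon$.

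Conditionally on $X_1,\dots,X_T$, model (1) holds, and the features and $w^\circ$ are fixed. Apply Theorem 1(ii), integrate over the design, and use $D=o(T)$:
$$\limsup_T\frac1T\,\mathbb E\sum_i(\hat N_i-N_i)^2\le C\Big(\mathbb E\big[(1+N^2)\mathbf 1\{1+N^2>K\}\big]+2\epsilon\Big).$$
Since $\mathbb EN^2=1$, the right side vanishes as $K\to\infty$ and $\epsilon\to0$. ∎

**Proof of Corollary 1.** Let $\chi$ be the Hilbert space feature map of the Gaussian kernel with bandwidth $\lambda$. It satisfies $\|\chi(u)\|=1$ and $\|\chi(u)-\chi(u')\|\le|u-u'|/\lambda$. With $\bar\chi=T^{-1}\sum_i\chi(X_i)$, the empirical HSIC for a residual vector $n$ is
$$H_T(n)=\Big\|\frac1T\sum_i\big(\chi(X_i)-\bar\chi\big)\otimes\chi(n_i)\Big\|^2.$$
The triangle inequality and Cauchy–Schwarz give
$$\Big|\sqrt{H_T(\hat N_Y)}-\sqrt{H_T(N_Y)}\Big|^2\le\frac1{\lambda^2T}\sum_i(\hat N_{Y,i}-N_{Y,i})^2,$$
which tends to zero in probability by Theorem 2.

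By the law of large numbers in Hilbert space, $H_T(N_Y)\to\operatorname{HSIC}(X,N_Y)$. This limit is a Gaussian-weighted squared $L_2$ distance between the joint characteristic function and the product of the marginal ones. It therefore vanishes exactly when $X$ and $N_Y$ are independent. The same argument applies in the other direction. If an LSNM exists in exactly one direction, the limit for that direction is zero and the other is positive. ∎
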